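# One Semidefinite Cut Can Save Exponentially Many Linear Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the matrix cuts of Lovász and Schrijver by the lengths of the proofs of infeasibility they give for 0-1 programs, when a cut may be reused any number of times. We construct systems in $n$ variables whose infeasibility is proved by a single semidefinite ($N_+$) cut, while every branch-and-cut proof that branches on variables and uses $N$-cuts, Gomory-Chvátal cuts and split cuts has length at least $2^{n^c}$. Here $c>0$ is a small absolute constant. The bound allows arbitrary coefficients, and it survives the addition of Sherali-Adams cuts of level up to $n^c$ and disjunctive cuts with up to $n^c$ terms. In particular, the dag-like proof system LS does not polynomially simulate LS$_+$. We also separate each level of Sherali-Adams cuts exponentially from the next.

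**Key words.** Matrix cuts, semidefinite programming, Sherali-Adams hierarchy, branch-and-cut proofs, proof complexity.

## 1 Introduction

A branch-and-cut method has to decide which cuts are worth their cost. Among the matrix cuts of Lovász and Schrijver (1991), $N$-cuts can be found by linear programming, whereas the stronger $N_+$-cuts call for semidefinite programming. The value of the semidefinite constraint can be measured in three ways:

(i) Does it tighten the relaxation given by one round of cuts?

(ii) Does it reduce the rank, that is, the number of rounds needed?

(iii) Does it substantially reduce the number of individual cuts needed?

For the first two questions see Lovász and Schrijver (1991), Cook and Dash (2001), and Goemans and Tunçel (2001). Our subject is the third.

A gap in rank does not settle it. A clique inequality on $t$ nodes follows from the edge inequalities in one round of $N_+$ and needs $t-2$ rounds of $N$. But $t-2$ individual $N$-cuts are enough to derive it. For the same reason the pigeonhole principle has short proofs by $N$-cuts (Pudlák 1999), although its $N$-rank is large (Grigoriev, Hirsch and Pasechnik 2002). These examples leave room for the possibility that a short, well-chosen sequence of linear cuts can always replace a semidefinite one.

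Pudlák (1997) proved an exponential lower bound on the length of Gomory-Chvátal proofs. Dash (2002) extended it to proofs that also use $N_0$-cuts and branching on variables, and later treated split cuts (Dash 2010). The 2002 paper studies two stronger systems as well: $N_\#$-proofs combine Gomory-Chvátal cuts with $N$-cuts, and $N_*$-proofs combine them with $N_+$-cuts. It asks whether Gomory-Chvátal cuts can simulate $N$-cuts or $N_+$-cuts, and de Oliveira Oliveira and Pudlák (2017) showed that they cannot.

Lower bounds for $N$-cuts and $N_+$-cuts were long confined to static and tree-like proofs (Grigoriev, Hirsch and Pasechnik 2002, Pitassi and Segerlind 2012). Sheshadri (2026) has now proved exponential bounds with unrestricted reuse, and Hirsch and Sluch (2026) report a related result of Itsykson. Sheshadri's formulas are hard with or without the semidefinite constraint. To our knowledge, no superpolynomial gap between unrestricted $N$-proofs and $N_+$-proofs was known.

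We prove an exponential gap. For large $w$ and $1\le k\le w/2-2$, we construct a system with at most $w^{230}$ variables that is refuted by one $N_+$-cut, and also by one Sherali-Adams cut of level $k+1$. Any proof that branches on variables and uses Sherali-Adams cuts of level $k$ and disjunctive cuts with at most $w$ terms has length more than $2^w$. The case $k=1$ shows that $N_\#$-proofs cannot simulate even a single $N_+$-cut. A second family is refuted by one linear cut of level five and is exponentially hard for $N_+$-cuts. Both lower bounds come from one theorem, which turns a locally consistent strategy for a sufficiently symmetric game into a lower bound on length.

The idea is to play an unwinnable game many times, and to demand that each pair of players lose only a few rounds. The demand is enforced through pointers and tables. It can be used inside one matrix cut, but the linear inequalities of a short proof retain too little of it to build on.

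Several of our tools are borrowed. The pointer gadget is that of Raz and McKenzie (1999). Discarding a few inputs for each line of a proof follows Haken and Cook (1999) and Garg, Göös, Kamath and Sokolov (2020). Spread families were applied to such arguments by Lovett, Meka, Mertz, Pitassi and Zhang (2022), and the thresholds in Lemma 4.2 are close to the scores used by Sheshadri (2026). Those arguments have two sides. Ours divides the variables among many players, and its main new step is Proposition 4.3.

Section 2 defines the cuts and proofs and collects some lemmas; the last three are not needed until Section 4. Section 3 constructs the systems and their one-cut proofs. Section 4 develops the lower-bound method, and Section 5 contains the main theorems. Section 6 lists some questions that remain.

## 2 Linear, Disjunctive and Semidefinite Cuts

We identify an affine function $\ell$ on $\mathbb R^n$ with the inequality $\ell\ge0$. Every system includes the bounds $0\le x_j\le 1$, and an equation counts as two inequalities. A *literal* is $x_j$ or $1-x_j$. The symbol $\equiv$ denotes equality modulo the polynomials $x_j^2-x_j$.

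An affine function $\ell$ is a *level-$k$ cut* (Sherali and Adams 1990) for a system if

$$\ell\equiv\sum_t\lambda_tJ_t\ell_t, \tag{1}$$

where $\lambda_t\ge0$, each $\ell_t$ is in the system, and each $J_t$ is a product of at most $k$ literals. It is a *level-$k$ cut with squares* if squares of affine functions may be added to the right side. Level-0 cuts are nonnegative combinations. Level-1 cuts are the $N$-cuts, and level-1 cuts with squares are the $N_+$-cuts.

Let $P$ be the polytope of the system, and let $D_1,\dots,D_t$ be polyhedra whose union contains $\{0,1\}^n$. An inequality valid for every $P\cap D_l$ is a *disjunctive cut with $t$ terms*. Lift-and-project cuts, Gomory-Chvátal cuts and split cuts have two terms.

A *branch-and-cut proof of infeasibility* is a binary tree whose nodes carry faces of $[0,1]^n$. The root carries the whole cube, and the children of a node fix one more variable to 0 and to 1. Each node also carries a sequence of cuts. A cut is derived from the input system, the equations of the node's face, and all earlier cuts on the path from the root. Each leaf ends with a negative constant, which we may scale to $-1$.

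The *length* of the proof is the number of cuts plus the number of branchings. Its *size* is the number of bits needed to write it down, multipliers included. Our lower bounds concern length and allow real coefficients.

**Lemma 2.1** *If $\ell$ is a disjunctive cut with $t$ terms, there are level-0 cuts $\ell_1,\dots,\ell_t$ such that every 0-1 point satisfying all of them satisfies $\ell$.*

**Proof:** By Farkas' lemma, for each $l$ there is a level-0 cut $\ell_l$ such that $\ell$ is valid on the possibly empty set $D_l\cap\{\ell_l\ge0\}$. Every 0-1 point lies in some $D_l$. □

The next fact is standard.

**Lemma 2.2** *From the inequalities $x_i+x_j\le1$ for distinct $i,j\in C$, the inequality $\sum_{i\in C}x_i\le1$ can be derived by at most $|C|$ $N$-cuts with unit multipliers.*

**Proof:** Add one index $j$ at a time to a subset $C'$, using

$$1-x_j-\sum_{i\in C'}x_i\equiv(1-x_j)\Big(1-\sum_{i\in C'}x_i\Big)+\sum_{i\in C'}x_j(1-x_i-x_j).\qquad\square$$

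The *density* of a subset of a finite space is its measure under the uniform distribution.

**Lemma 2.3** *If $X\subseteq[r]^d$ has density $\epsilon>0$, the words at Hamming distance more than $T$ from $X$ have density at most $\epsilon^{-1}e^{-T^2/d}$.*

**Proof:** Let $M$ be the mean distance to $X$. By the bounded differences inequality (McDiarmid 1989), the distance deviates from $M$ by at least $y$ in a given direction with probability at most $e^{-2y^2/d}$. So $\epsilon\le e^{-2M^2/d}$, which settles the case $T<M$. For $T\ge M$, use $2M^2+2(T-M)^2\ge T^2$. □

A subset $X$ of a product of alphabets *shatters* a set $Z$ of coordinates if every assignment to $Z$ occurs in a member of $X$. The following is a probabilistic form of a lemma of Pajor (1985).

**Lemma 2.4** *Let $X$ have density $\epsilon$ in a product of alphabets of size at most $d$, and let $t$ be a positive integer. Put coordinates in $Z$ independently, each with probability at most $1/(td)$. Then $X$ shatters $Z$ with probability at least $\epsilon^{1/t}$.*

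**Proof:** First let every coordinate be chosen with probability $1/d$, and let $\psi(X)$ be the probability of shattering. We show by induction on the number of coordinates that $\psi(X)$ is at least the density of $X$. With no coordinates this is clear. Otherwise let $X_\cup$ and $X_\cap$ be the union and the intersection of the sections of $X$ along the last coordinate. Then

$$\psi(X)\ge(1-1/d)\,\psi(X_\cup)+(1/d)\,\psi(X_\cap).$$

A point of $X_\cup\setminus X_\cap$ lies in at most a fraction $1-1/d$ of the sections, so the induction step follows.

Now take $t$ independent copies of $Z$. Their union can be coupled to lie inside a set chosen with probability $1/d$ per coordinate. Hence all $t$ copies are shattered with probability at least $\epsilon$. □

A distribution on $[m]^t$ is *$\kappa$-spread* if every assignment to $j$ coordinates has probability at most $\kappa^j$. We regard $\pi\in[m]^t$ as a subset of $[t]\times[m]$, so $|\pi\cap\pi'|$ counts the coordinates where $\pi$ and $\pi'$ agree.

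**Lemma 2.5** *Let $\nu$ be $\kappa$-spread on $[m]^t$, let $d\ge1$, and put each element of $[t]\times[m]$ in $Z$ independently with probability $p$. Set $\eta=(1+\kappa d/p)^t-1$. With probability at least $1-12\eta$, there is a distribution $\nu^*$ on $\{\pi\in\operatorname{supp}\nu:\pi\subseteq Z\}$ such that*

$$\mathbb E_{\pi'\sim\nu^*}\,d^{|\pi\cap\pi'|}\le3\quad\text{for all }\pi\in\operatorname{supp}\nu^*. \tag{2}$$

**Proof:** Let $o=|\pi\cap\pi'|$ for independent $\pi,\pi'\sim\nu$. For $y\ge1$, expanding $y^o$ over sets of agreeing coordinates gives $\mathbb E\,y^o\le(1+\kappa y)^t$. Define

$$Y=\sum_{\pi\subseteq Z}\frac{\nu(\pi)}{p^t},\qquad V=\sum_{\pi,\pi'\subseteq Z}\frac{\nu(\pi)\nu(\pi')}{p^{2t}}\big(d^{|\pi\cap\pi'|}-1\big).$$

Then $\mathbb EY=1$, $\mathbb EY^2=\mathbb E\,p^{-o}\le1+\eta$, and $\mathbb EV=\mathbb E\,p^{-o}(d^o-1)\le\eta$. By Chebyshev's and Markov's inequalities, $Y\ge1/2$ and $V\le1/8$ with probability at least $1-12\eta$.

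In that event let $\nu'$ be $\nu$ conditioned on $\pi\subseteq Z$. The mean of $d^{|\pi\cap\pi'|}-1$ under $\nu'\times\nu'$ is $V/Y^2\le1/2$. So the points $\pi$ for which its mean over $\pi'$ is at most 1 have $\nu'$-mass at least $1/2$. Condition on these points to obtain $\nu^*$. □

## 3 Games and Their 0-1 Programs

A *game* $\Gamma$ has two disjoint nonempty sets of players, $\mathcal A$ and $\mathcal B$. Each player gives an answer in $[r]$. Each pair $e=(i,j)\in\mathcal A\times\mathcal B$ is a *link*, and has a set $R_e\subseteq[r]^2$ of *allowed* pairs of answers.

A *symmetry* consists of one permutation of $[r]$ for each player, such that all the sets $R_e$ are preserved. The game is *transitive* if the group of symmetries acts transitively on the answers of each player.

Let $k\ge1$. A *$k$-local strategy* gives, for each set $Q$ of at most $k+1$ players, a distribution $\mathcal D_Q$ on their answers. These distributions must have consistent marginals, and under $\mathcal D_Q$ every link inside $Q$ must be allowed with probability one. The strategy is *semidefinite* if

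$$\sum_{i,j}\mathbb E_{c\sim\mathcal D_{\{i,j\}}}\,\phi_i(c_i)\phi_j(c_j)\ge0 \tag{3}$$

for all real functions $\phi_i$ on $[r]$, where $i$ and $j$ both range over all players.

**The pigeonhole game $\Pi_k$.** Let $r=k+1$, $\mathcal A=\{1,\dots,r+1\}$ and $\mathcal B=\{1',\dots,(r+1)'\}$. Players $i$ and $j'$ must give the same answer if $i=j$, and different answers otherwise. Simultaneous cyclic shifts show that the game is transitive. For a $k$-local strategy, choose a uniformly random injection into $[r]$ of the at most $k+1$ indices represented in $Q$.

**The magic square game** (Mermin 1990, Peres 1990). Three players each fill one row of a $3\times3$ array with signs of product $+1$. Three others each fill one column with signs of product $-1$. A row and a column must agree in their common cell, and no choice of answers achieves this on all nine links. Cellwise multiplication by arrays whose row and column products are all $+1$ shows that the game is transitive.

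For a 1-local strategy, take a uniform allowed pair on each link, and independent uniform answers for other pairs. Every function of an answer is a constant plus a linear combination of its three signs. Under the strategy the signs have mean zero, and signs of distinct cells are uncorrelated. The sum in (3) is therefore a sum of ten squares, one for the constants and one for each cell. So the strategy is semidefinite.

We now attach a 0-1 program to a game. From here on, $w$ is an integer larger than a suitable absolute constant, and $\Gamma$ has at most $w$ players and $r\le w$ answers. Put

$$d=w^{20},\qquad H=w^{13},\qquad m=w^{80}. \tag{4}$$

Let $\Sigma$ consist of $d$ *rounds* and $H$ *holes*. The letter $u$ denotes a round and $h$ a hole.

- A *state* of $i\in\mathcal A$ is a word $a\in[r]^d$ together with a *pointer* $\pi_e(\sigma)\in[m]$ for each link $e$ at $i$ and each $\sigma\in\Sigma$.
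- A *state* of $j\in\mathcal B$ is a word $b\in[r]^d$ together with *table entries* $G_e(\sigma,v)$ for each link $e$ at $j$, $\sigma\in\Sigma$ and $v\in[m]$. The entry is a hole if $\sigma$ is a round, and a round if $\sigma$ is a hole.

A *configuration* is a choice of one state for each player. It determines the values $z_e(\sigma)=G_e(\sigma,\pi_e(\sigma))$. Round $u$ is *lost* on $e$ if the two words on that link have $(a_u,b_u)\notin R_e$. We want to impose the condition

$$u\text{ is lost on }e\text{ and }z_e(u)=h\quad\Longrightarrow\quad z_e(h)=u. \tag{5}$$

It gives distinct holes to distinct lost rounds, so at most $H$ rounds can be lost on a link.

To express (5) linearly, we use triples of entries of a state, called *views*. For each $e=(i,j)$, $u$ and $h$:

- player $i$ has the view $(a_u,\pi_e(u),\pi_e(h))$;
- player $j$ has the view $(b_u,G_e(u,v),G_e(h,v'))$ for each $v,v'\in[m]$.

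There is one 0-1 variable for each view and each assignment of values to its three entries. With $e,u,h$ understood, we write $X(\alpha,v,v')$ and $Y_{vv'}(\beta,h',u')$ for these variables.

If $\psi$ assigns values to some entries of a view $V$, let $\langle\psi\rangle_V$ be the sum of the variables of $V$ that agree with $\psi$. The system $\mathcal S(\Gamma,w)$ consists of the bounds and

$$\langle\emptyset\rangle_V=1\qquad\text{for every view }V, \tag{6}$$

$$\langle\psi\rangle_V=\langle\psi\rangle_{V'}\qquad\text{whenever both views contain the entries of }\psi, \tag{7}$$

$$X(\alpha,v,v')+Y_{vv'}(\beta,h,u')\le1\qquad\text{for all }e,u,h,v,v',\ (\alpha,\beta)\notin R_e,\ u'\ne u. \tag{8}$$

It has at most $w^{230}$ variables, has coefficients in $\{0,\pm1\}$, and can be written down in time polynomial in $w$. Every configuration gives a 0-1 point satisfying (6) and (7). That point satisfies (8) exactly when (5) holds.

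For polynomials $P$ and $P'$, write $P\preceq P'$ if $P'-P$ is congruent to a sum as in (1) with $k=1$ for this system. Write $P\approx P'$ if this holds in both directions. An equation may be multiplied by any affine function. So, up to $\approx$, we may drop the subscript from $\langle\psi\rangle_V$, even in a product of two linear forms. For a link $e$ and a round $u$, define

$$L_{e,u}=\sum_{(\alpha,\beta)\notin R_e}\langle a_u=\alpha\rangle\langle b_u=\beta\rangle .$$

**Lemma 3.1** *For every link $e$, $\sum_uL_{e,u}\preceq H$, with multipliers of polynomial size.*

**Proof:** Fix $u$. Use (7) to split the first factor according to the value $v$ of $\pi_e(u)$, and then the second according to the value $h$ of $G_e(u,v)$. Split the first again according to the value $v'$ of $\pi_e(h)$, and the second according to the value $u'$ of $G_e(h,v')$. This gives

$$L_{e,u}\approx\sum_{h,v,v'}\ \sum_{(\alpha,\beta)\notin R_e}\ \sum_{u'}X(\alpha,v,v')\,Y_{vv'}(\beta,h,u').$$

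Since $X(1-X-Y)\equiv-XY$, the terms with $u'\ne u$ are $\preceq0$ by (8). Every product of two variables is $\succeq0$. Therefore

$$L_{e,u}\preceq\sum_{h,v,v'}\ \sum_{\alpha,\beta,h'}X(\alpha,v,v')\,Y_{vv'}(\beta,h',u)\approx\sum_{h,v'}\langle\pi_e(h)=v'\rangle\langle G_e(h,v')=u\rangle .$$

Sum over $u$ and then over $v'$, using (6). Each hole contributes 1. □

**Proposition 3.2** *A negative constant is an $N_+$-cut for $\mathcal S(\Pi_k,w)$, with a derivation of size polynomial in $w$.*

**Proof:** Fix a round $u$ and omit it from the notation. Let $A_{ic}=\langle a_u=c\rangle$ for player $i$, and $B_{ic}=\langle b_u=c\rangle$ for player $i'$. Put $\Delta_{ic}=A_{ic}-B_{ic}$, $A_c=\sum_iA_{ic}$ and $B_c=\sum_iB_{ic}$.

Multiplying (6) by a variable of $V$ shows that a product of two distinct variables of one view is $\approx0$. Thus $A_{ic}^2\approx A_{ic}$ and $B_{ic}^2\approx B_{ic}$. We obtain

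$$\sum_c\Delta_{ic}^2\approx2L_{ii'},\qquad\sum_c(A_c+B_c)\approx2(r+1),\qquad\sum_cA_cB_c\approx r+1-\sum_iL_{ii'}+\sum_{i\ne j}L_{ij'}.$$

Sum the identity

$$4A_cB_c=(A_c+B_c)^2-(r+1)\sum_i\Delta_{ic}^2+\sum_{i<j}(\Delta_{ic}-\Delta_{jc})^2$$

over $c$ and substitute. The result is

$$4\sum_{i\ne j}L_{ij'}+2(r-1)\sum_iL_{ii'}\approx\frac{4(r+1)}r+\sum_c\Big(A_c+B_c-\frac{2(r+1)}r\Big)^2+\sum_c\sum_{i<j}(\Delta_{ic}-\Delta_{jc})^2 .$$

Now sum over the rounds and apply Lemma 3.1 on the left. It follows that the constant $6r(r+1)H-4d(r+1)/r$ is an $N_+$-cut, and it is negative by (4). The derivation has polynomially many terms, and its numbers are rationals of polynomial size. □

**Proposition 3.3** *The constant $-1$ is a level-$(k+1)$ cut for $\mathcal S(\Pi_k,w)$. It is a level-5 cut for the system of the magic square game.*

**Proof:** Suppose that $-1$ is not a level-$t$ cut, where $t\ge1$. By Farkas' lemma, there is a linear functional $\Phi$ on multilinear polynomials of degree at most $t+1$ that has $\Phi(1)=1$ and is nonnegative on all the products allowed in (1).

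Fix a round, and apply $\Phi$ to products of the forms $\langle a_u=c\rangle$ and $\langle b_u=c\rangle$ of distinct players. This gives consistent probability distributions on the answers of any $t+1$ or fewer players. The round is lost on $e$ with probability $\Phi(L_{e,u})$, and $\sum_u\Phi(L_{e,u})\le H$ by Lemma 3.1.

For $\Pi_k$ take $t=k+1$. Two of the $k+2$ players in $\mathcal A$ always give the same answer. If $i$ and $j$ do so, the round is lost on $(i,j')$ or on $(j,j')$. This last implication involves only three players. Hence

$$1\le\sum_{i<j}\big(\Phi(L_{ij',u})+\Phi(L_{jj',u})\big).$$

Summing over $u$ gives $d\le r(r+1)H$, which is false.

For the magic square take $t=5$. All six players then have a joint distribution, and some link loses in every round. So $d\le9H$, which is also false. □

## 4 Sound Inequalities and Blocks

Every variable belongs to one player. An affine function evaluated at a configuration $S=(S_i)$ can therefore be written as

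$$\ell(S)=\sum_if_i(S_i). \tag{9}$$

We will show that, after a few states are discarded, each line of a short proof holds wherever a small part of (5) can be satisfied.

A *slot* is a pair $(e,\sigma)$. It has one pointer and $m$ table *positions* $(e,\sigma,v)$. The slots of $i\in\mathcal A$ are those whose pointers $i$ holds.

The *record* of a configuration on a set $I$ of slots lists, for each $(e,\sigma)\in I$, the pointer $\pi_e(\sigma)$ and the value $z_e(\sigma)$. If $\sigma$ is a round, it also lists the two letters $a_\sigma,b_\sigma$ on that link. The record is *consistent* if, on each link $e$:

- the lost rounds $u$ with $(e,u)\in I$ have distinct holes $z_e(u)$;
- $z_e(h)=u$ whenever such a round has $z_e(u)=h$ and $(e,h)\in I$.

Consistency passes to subsets of $I$.

**Lemma 4.1** *Fix a link and its two words. Let $I\subseteq I'$ be sets of slots of that link, and let $z$ be consistent on $I$. If $|I|$ plus the number of lost rounds in $I'$ is at most $H$, then $z$ has a consistent extension to $I'$.*

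**Proof:** Give the lost rounds of $I'\setminus I$ distinct holes that are neither in $I$ nor used by lost rounds of $I$. There are enough such holes. If a hole $h\in I'\setminus I$ is now used by a lost round $u$, put $z(h)=u$. Choose the remaining values arbitrarily. □

Let $U=\prod_iU_i$ be a product of sets of states. We call $\ell$ *$t$-sound on $U$* if, for each $i\in\mathcal A$ and $S_i\in U_i$, there is a set $C_i(S_i)$ of at most $t$ slots of $i$ such that

$$S\in U\text{ is consistent on }\bigcup_{i\in\mathcal A}C_i(S_i)\quad\Longrightarrow\quad\ell(S)\ge0. \tag{10}$$

Soundness is preserved when $U$ shrinks. An inequality valid at all configurations is 0-sound. Inequality (8) is 2-sound, using the slots $(e,u)$ and $(e,h)$.

Put $\delta=e^{-w^3}$ and $\kappa=8/m$. A product $W=\prod_iW_i$ is a *block* if there is a set $I$, containing at most $w$ slots of each player in $\mathcal A$, such that:

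(B1) All configurations in $W$ have the same consistent record on $I$.

(B2) For $j\in\mathcal B$, the set $W_j$ has density at least $\delta$.

(B3) For $i\in\mathcal A$, there is a set of words $a$ of density at least $\delta$ for each of which $\{\pi:(a,\pi)\in W_i\}$ carries a distribution that is $\kappa$-spread on the slots of $i$ outside $I$.

**Lemma 4.2** *Suppose that no block contained in $U$ has $\ell<0$ at all of its configurations. Then $\ell$ is $w$-sound on a product $U'\subseteq U$ in which every $U_i\setminus U_i'$ has density at most $2\cdot8^{-w}$.*

**Proof:** Write $\ell$ as in (9). Given a function $\phi$ on a subset $X$ of a finite space, call $x\in X$ *low* if $\{x'\in X:\phi(x')\le\phi(x)\}$ has density less than $\delta$ in that space. The low points together have density less than $\delta$: consider the one with the largest value.

There are $e^{O(w^2\log w)}$ records with at most $w$ slots per player in $\mathcal A$. This number times $\delta$ is at most $8^{-w}$.

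For $j\in\mathcal B$ and each such record, consider $f_j$ on the states of $U_j$ that agree with the record. Delete the low ones. The total density deleted is at most $8^{-w}$.

Now let $i\in\mathcal A$. Let $a$ be a word and let $K$ assign pointers to at most $w$ slots of $i$. Define $\theta(a,K)$ to be the least $\theta$ for which

$$\{\pi\supseteq K:\ (a,\pi)\in U_i,\ f_i(a,\pi)\le\theta\}$$

carries a distribution that is $\kappa$-spread on the other slots. Put $\theta(a,K)=\infty$ if there is none. We make two deletions.

First delete every state $(a,\pi)$ such that $f_i(a,\pi)<\theta(a,K)$ for all $K\subseteq\pi$ with $|K|\le w$. For each word $a$, the deleted $\pi$ have density at most $8^{-w}$. To see this, suppose otherwise, draw $\pi$ uniformly from them, and choose an inclusion-maximal partial assignment $K$ with $\Pr[K\subseteq\pi]\ge\kappa^{|K|}$. Then $\kappa^{|K|}\le8^wm^{-|K|}$, so $|K|\le w$. By maximality, conditioning on $K\subseteq\pi$ gives a distribution that is $\kappa$-spread on the other slots. The point of its support with the largest value of $f_i$ has $f_i\ge\theta(a,K)$, and so was not deleted. This is a contradiction.

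Second, for each $K$ and each choice of letters at the rounds occurring in $K$, consider $\theta(\cdot,K)$ on the words having those letters. Delete all states whose word is low. Again the total density deleted is at most $8^{-w}$.

Let $U'$ consist of the remaining states. For $S_i=(a,\pi)\in U'_i$, choose $K\subseteq\pi$ with $|K|\le w$ and $\theta(a,K)\le f_i(S_i)$. Let $C_i(S_i)$ be the set of slots of $K$.

Suppose that $S\in U'$ is consistent on $I=\bigcup_iC_i(S_i)$ and that $\ell(S)<0$. For every player $i$, let $W_i$ consist of the states of $U_i$ that agree with the record of $S$ on $I$ and have $f_i\le f_i(S_i)$. Then (B1) holds. Condition (B2) holds because $S_j$ is not low. Condition (B3) holds because the word of $S_i$ is not low for $\theta(\cdot,K)$. So $W$ is a block in $U$ on which $\ell<0$ throughout, contrary to the hypothesis. □

The next proposition is the heart of the argument. It replaces each answer of each player by a distribution on that player's states in a block. Sound inequalities then hold on average, even after we fix the states of players whose links are all allowed.

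**Proposition 4.3** *Let $\Gamma$ be transitive, let $W\subseteq U$ be a block, and let $\mathcal L$ be a list of at most $4^w$ inequalities that are $w^2$-sound on $U$. There are distributions $\mu_i^c$ on $W_i$, for all players $i$ and answers $c$, with the following property.*

*Let $\ell\in\mathcal L$ be written as in (9), let $\mathbf c=(c_i)$ be a vector of answers, and let $Q$ be a set of players such that every link meeting $Q$ is allowed under $\mathbf c$. Then, for all states $S_i\in\operatorname{supp}\mu_i^{c_i}$ $(i\in Q)$,*

$$\sum_{i\in Q}f_i(S_i)+\sum_{i\notin Q}\mathbb E_{\mu_i^{c_i}}f_i\ \ge\ 0. \tag{11}$$

**Proof:** Let $I$ be the set of slots of the block, and fix sets $C_i(\cdot)$ as in (10) for each $\ell\in\mathcal L$. Put $T=w^{12}$, $s=w^3$ and $p=w^{-31}$.

*Step 1: words.* A word of $i\in\mathcal A$ is *rich* if it has the property in (B3). A word $b$ of $j\in\mathcal B$ is *rich* if the tables $G$ with $(b,G)\in W_j$ have density at least $\delta/2$. The rich words of each player have density at least $\delta/2$, and they agree with the record.

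Choose independent uniform symmetries $\rho_1,\dots,\rho_d$ of the game. For each player and each answer $c$, the word $(\rho_1c,\dots,\rho_dc)$ is uniform, by transitivity. By Lemma 2.3, it is farther than $T$ from all rich words of that player with probability at most $2e^{w^3-w^4}$. There are at most $w^2$ such words, so we can fix the symmetries so that each is within distance $T$ of a rich word. Call these rich words $a_i^c$ and $b_j^c$. Symmetries preserve allowed pairs, so for $e=(i,j)$,

$$(c,c')\in R_e\quad\Longrightarrow\quad a_i^c\text{ and }b_j^{c'}\text{ lose at most }2T\text{ rounds}. \tag{12}$$

*Step 2: pointers.* Colour the positions of all slots outside $I$ independently. A position gets each colour $(c,l)\in[r]\times[s]$ with probability $p$, and otherwise stays uncoloured. We require two properties:

(a) For each $j\in\mathcal B$ and each $c$, the set $\{G:(b_j^c,G)\in W_j\}$ shatters the coloured positions of $j$.

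(b) For each $i\in\mathcal A$ and each $(c,l)$, there is a distribution $\nu_i^{c,l}$ on states of $W_i$ with word $a_i^c$, all of whose pointers outside $I$ point to positions of colour $(c,l)$. These pointers satisfy (2).

A position is coloured with probability at most $rsp\le1/(w^7d)$. By Lemma 2.4, each of the at most $w^2$ conditions in (a) fails with probability at most $w^{-7}\ln(2/\delta)\le2w^{-4}$.

A player in $\mathcal A$ has at most $2w^{21}$ slots, and $\kappa d/p=8w^{-29}$. So Lemma 2.5 applies with $\eta\le32w^{-8}$ to each of the at most $w^5$ conditions in (b). Thus some colouring has both properties. Fix it, and for $i\in\mathcal A$ put

$$\mu_i^c=\frac1s\sum_{l=1}^s\nu_i^{c,l}.$$

*Step 3: tables.* We have $w+2T\le H$. By (12) and Lemma 4.1, for each link $e=(i,j)$ and each $(c,c')\in R_e$, the recorded values extend to values $z_e^{c,c'}$ on all of $\Sigma$ that are consistent for the words $a_i^c$ and $b_j^{c'}$.

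For each $j\in\mathcal B$ and each answer $c'$, prescribe an entry at every coloured position of $j$. At a position $(e,\sigma,v)$ of colour $(c,l)$, the entry is

- $z_e^{c,c'}(\sigma)$, if $(c,c')\in R_e$;
- independent and uniformly random, otherwise.

Let $\omega$ denote all these random choices. By (a), for every $\omega$ we can select a state $S_j^{c'}(\omega)\in W_j$ with word $b_j^{c'}$ and the prescribed entries. This gives:

(c) If $(c,c')$ is allowed on $e=(i,j)$, then any state in $\operatorname{supp}\mu_i^c$ and any state $S_j^{c'}(\omega)$ produce the values $z_e^{c,c'}$. They are therefore consistent on all slots of $e$.

*Step 4: links that are not allowed.* Fix $\ell\in\mathcal L$, an answer vector $\mathbf c$ and a player $i\in\mathcal A$. Let $S\in\operatorname{supp}\mu_i^{c_i}$. On each link $(i,j)$ that is not allowed under $\mathbf c$, choose a consistent extension of the recorded values to the slots of that link in $I\cup C_i(S)$, for the words $a_i^{c_i}$ and $b_j^{c_j}$. Lemma 4.1 permits this, since $2w+w^2\le H$.

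These extensions request values at no more than $w^2$ coloured positions to which $S$ points. Call $S$ *safe* if the states $S_j^{c_j}(\omega)$ have all the requested values. Together with (c), safety gives consistency on all of $C_i(S)$. Each $S$ is safe with probability at least $d^{-w^2}$.

Let $X\subseteq\operatorname{supp}\mu_i^{c_i}$ have mass $\tau>0$, and put $\tau_l=\nu_i^{c_i,l}(X)$. Consider

$$M_l=\sum_{S\in X}\nu_i^{c_i,l}(S)\,\frac{\mathbf 1[S\text{ is safe}]}{\Pr[S\text{ is safe}]}.$$

Then $\mathbb EM_l=\tau_l$. If two states share $o$ pointers outside $I$, the probability that both are safe is at most $d^o$ times the product of their separate probabilities. So (2) gives $\mathbb EM_l^2\le3\tau_l$, and the Cauchy-Schwarz inequality gives $\Pr[M_l>0]\ge\tau_l/3$. The variables $M_l$ depend on positions of different colours and are independent. Since $\sum_l\tau_l=s\tau$,

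$$\Pr[X\text{ contains a safe state}]\ge\max\{1-e^{-s\tau/3},\ d^{-w^2}\}. \tag{13}$$

A *sublevel set* is a set $\{S\in\operatorname{supp}\mu_i^{c_i}:f_i(S)\le\theta\}$. Let $\mathcal E$ be the event that, for all $\ell$, $\mathbf c$ and $i\in\mathcal A$, the smallest sublevel set of mass at least $1/2$ contains a safe state. By (13),

$$\Pr[\text{not }\mathcal E]\le4^w\,w^{w+1}e^{-w^3/6}\le\tfrac16d^{-w^2}. \tag{14}$$

For $j\in\mathcal B$, define $\mu_j^c$ to be the distribution of $S_j^c(\omega)$ conditioned on $\mathcal E$.

We claim that every sublevel set $X$ of mass $\tau$ satisfies

$$\Pr[X\text{ contains a safe state}\mid\mathcal E]\ge\tau. \tag{15}$$

For $\tau\ge1/2$ the left side is 1. For $0<\tau<1/2$, let $y$ be the unconditional probability. By (13), $y\ge1-e^{-2\tau}\ge6\tau/5$. By (13) and (14), the left side of (15) is at least $y-\Pr[\text{not }\mathcal E]\ge5y/6$. This proves the claim.

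For $\omega\in\mathcal E$, let $S_i^*(\omega)$ be a safe state with the least value of $f_i$. By (15), $f_i(S_i^*)$ is stochastically no larger than $f_i$ under $\mu_i^{c_i}$. Hence

$$\mathbb E[f_i(S_i^*)\mid\mathcal E]\le\mathbb E_{\mu_i^{c_i}}f_i. \tag{16}$$

*Step 5: averaging.* Let $\ell$, $\mathbf c$, $Q$ and the states $S_i$ be as in the statement. For $\omega\in\mathcal E$, form a configuration as follows. Players in $Q$ keep their given states. A player $j\in\mathcal B\setminus Q$ takes $S_j^{c_j}(\omega)$, and a player $i\in\mathcal A\setminus Q$ takes $S_i^*(\omega)$.

This configuration lies in $U$. On an allowed link it is consistent on all slots, by (c). Any other link has both players outside $Q$, so safety makes it consistent on the slots named in (10). Thus $\ell\ge0$ at this configuration. Average over $\omega$ conditioned on $\mathcal E$, and apply (16), to obtain (11). □

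## 5 Bounds for Branch-and-Cut Proofs

We first combine Proposition 4.3 with a local strategy.

**Lemma 5.1** *In the setting of Proposition 4.3, suppose that $\Gamma$ has a $k$-local strategy. There is a linear functional $\Phi$ on polynomials of degree at most $k+1$, respecting $\equiv$ and with $\Phi(1)=1$, such that:*

(i) *$\Phi(\ell)<0$ if the affine function $\ell$ is negative throughout $W$.*

(ii) *$\Phi(J\ell)\ge0$ for every $\ell\in\mathcal L$ and every product $J$ of at most $k$ literals.*

(iii) *$\Phi(J\ell)=0$ for every such $J$ if $\ell$ is a literal that vanishes on $W$.*

(iv) *If the strategy is semidefinite, then $\Phi(g^2)\ge0$ for every affine $g$.*

**Proof:** For a set $Q$ of at most $k+1$ players, draw answers from $\mathcal D_Q$ and then draw states independently from the distributions $\mu_i^{c_i}$. The resulting distributions on states have consistent marginals. Define $\Phi$ of a monomial to be its expectation under the distribution for the players that own its variables, and extend linearly. Each player's state lies in $W_i$, which gives (i) and (iii).

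For (ii), let $Q$ be the set of owners of the variables in $J$, so that $|Q|\le k$. Draw answers and states for $Q$ as above. For each $i\notin Q$, independently draw $c_i$ from $\mathcal D_{Q\cup\{i\}}$ conditioned on the answers of $Q$. Every link meeting $Q$ is then allowed. By consistency of the marginals,

$$\Phi(J\ell)=\mathbb E\Big[J\cdot\Big(\sum_{i\in Q}f_i(S_i)+\sum_{i\notin Q}\mathbb E_{\mu_i^{c_i}}f_i\Big)\Big],$$

which is nonnegative by (11).

For (iv), write $g=\sum_ig_i(S_i)$ and put $\phi_i(c)=\mathbb E_{\mu_i^c}g_i$. Then $\Phi(g^2)$ equals the sum in (3) plus $\sum_i\mathbb E\operatorname{Var}(g_i\mid c_i)$. □

**Theorem 5.2** *Let $w$ be sufficiently large. Let $\Gamma$ be a transitive game, with at most $w$ players and at most $w$ answers, that has a $k$-local strategy. Every branch-and-cut proof of infeasibility of $\mathcal S(\Gamma,w)$ that branches on variables and uses level-$k$ cuts and disjunctive cuts with at most $w$ terms has length more than $2^w$. If the strategy is semidefinite, the same holds for level-$k$ cuts with squares.*

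*Both bounds apply to any system of at most $2^w$ inequalities in the same variables, each of which belongs to (8) or holds at all configurations.*

**Proof:** Suppose that there is a proof of length at most $2^w$. We first arrange it as a sequence of lines.

For an inequality $\ell$ at a node with face $F$, define $\ell^F$ by adding to $\ell$ a multiple of the sum of the literals that vanish on $F$. Take the multiple so large that $\ell^F\ge0$ at all 0-1 points outside $F$. On $F$ we have $\ell^F=\ell$.

Before each disjunctive cut, insert the level-0 cuts of Lemma 2.1. Traverse the tree depth first and list $\ell^F$ for every cut. After both subtrees of a node with face $F$, list $(-1)^F$. There are at most $(w+1)2^w$ lines, and the last is $-1$. Each line is of one of two kinds:

(A) It is $\ell^F$, where $\ell$ is a level-$k$ cut, with squares if these are permitted.

(B) It holds at every 0-1 point that satisfies a certain set of at most $w$ earlier lines.

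Start with $U$ equal to the set of all configurations, on which the input inequalities are 2-sound. We process the lines in order, shrinking $U$ so that each becomes $w$-sound. By Lemma 4.2, it is enough to show that the current line is not negative throughout any block $W\subseteq U$. Suppose that it is.

A line of kind (B) is $w^2$-sound on $U$: take the union of the sets $C_i(S_i)$ of its premises. Apply Lemma 5.1 to the list containing only this line. Parts (i) and (ii), with $J=1$, contradict each other.

For a line $\ell^F$ of kind (A), all points of $W$ lie in $F$, and $\ell<0$ on $W$. Apply Lemma 5.1 to the list of input inequalities and earlier lines, which has at most $4^w$ members. Consider the terms in the derivation of $\ell$:

- Products with input inequalities have nonnegative value under $\Phi$, by (ii).
- Products with the equations of $F$ have value zero, by (iii).
- An earlier cut $\ell'$ on the path was derived at a face $F'\supseteq F$. By (iii) and (ii), $\Phi(J\ell')=\Phi(J\ell'^{F'})\ge0$.
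- Squares, when permitted, have nonnegative value, by (iv).

So $\Phi(\ell)\ge0$, contradicting (i).

When all lines have been processed, each $U_i$ has lost density at most $2(w+1)2^w8^{-w}<1/2$. For $i\in\mathcal A$, at least a quarter of the words therefore retain at least a quarter of the pointer assignments. The uniform distribution on such a set of assignments is $\kappa$-spread. Thus $U$ is itself a block, with $I=\emptyset$. The last line $-1$ is $w$-sound on $U$, and Lemma 5.1(ii) gives $\Phi(-1)\ge0$. This is a contradiction. □

The main result follows by taking $\Gamma=\Pi_k$, which has $2k+4$ players, and using Propositions 3.2 and 3.3.

**Theorem 5.3** *Let $w$ be sufficiently large and $1\le k\le w/2-2$. The system $\mathcal S(\Pi_k,w)$ has at most $w^{230}$ variables, can be constructed in time polynomial in $w$, and has the following properties.*

(i) *One $N_+$-cut, with a derivation of polynomial size, proves its infeasibility.*

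(ii) *One level-$(k+1)$ cut proves its infeasibility.*

(iii) *Every branch-and-cut proof of its infeasibility that branches on variables and uses level-$k$ cuts and disjunctive cuts with at most $w$ terms has length more than $2^w$.*

Taking $k=1$ separates $N_+$-proofs, and hence $N_*$-proofs, from $N_\#$-proofs. Taking $k=\lfloor w/2\rfloor-2$ gives the bound in the abstract, with $c=1/231$. Parts (ii) and (iii) separate consecutive levels.

The gap also occurs in two standard settings. Recall that LS and LS$_+$ are the propositional proof systems that refute the linear translation of a CNF formula by $N$-cuts and by $N_+$-cuts.

**Corollary 5.4** *For $w$ and $k$ as in Theorem 5.3, one can construct in time polynomial in $w$ an unsatisfiable CNF formula, and an infeasible system consisting of the edge inequalities of a graph and one inequality $\sum_jx_j\ge t$. Each has an $N_+$-proof of infeasibility of polynomial size, and each obeys the lower bound of Theorem 5.3(iii). In particular, LS does not polynomially simulate LS$_+$.*

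**Proof:** Take the variables of $\mathcal S(\Pi_k,w)$ as nodes. Join two variables if they occur together in (8), or if they belong to one player and give different values to a common entry. Let $t$ be the number of views. The CNF formula forbids both ends of each edge from being true, and requires a true variable in each view. The last sentence of Theorem 5.2 applies to both systems.

Each view is a clique. Lemma 2.2, together with either the positive clauses or $\sum_jx_j\ge t$, therefore gives (6). For $\psi,V,V'$ as in (7), the variables of $V$ that agree with $\psi$ and those of $V'$ that disagree with $\psi$ also form a clique. Its inequality and (6) give $\langle\psi\rangle_V\le\langle\psi\rangle_{V'}$, and (7) follows by symmetry. Finish with Proposition 3.2. □

The magic square game gives a separation in the other direction, by Proposition 3.3 and the semidefinite case of Theorem 5.2.

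**Theorem 5.5** *For sufficiently large $w$, the system of the magic square game is proved infeasible by one level-5 cut. Every branch-and-cut proof of its infeasibility that branches on variables and uses $N_+$-cuts and disjunctive cuts with at most $w$ terms has length more than $2^w$.*

Exponential lower bounds for $N_+$-proofs were already known (Sheshadri 2026). The point here is that the instance falls to one linear cut of fixed level. Thus, for every fixed $k\ge5$, neither $N_+$-cuts nor level-$k$ cuts polynomially simulate the other, even with the help of split cuts and branching on variables.

## 6 Some Remaining Questions

Our instances were designed for the proof, and we have made no attempt to optimize the exponents in (4).

**Question 6.1** *Is there a system in $n$ variables that is refuted by one $N_+$-cut and needs $2^{\Omega(n)}$ $N$-cuts? Does the eigenvalue bound on the stability number of a random regular graph give one?*

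Lemma 5.1 allows a derived inequality to be multiplied by literals. It does not cover the product of two derived inequalities, and Theorem 5.2 does not cover branching on general disjunctions.

**Question 6.2** *Does the gap between $N$ and $N_+$ persist when either of these rules is added?*

Finally, the upper bound in Theorem 5.5 uses all six players at once.

**Question 6.3** *Can a single level-2 cut require exponentially many $N_+$-cuts?*

## References

[1] Cook, W., S. Dash. 2001. On the matrix-cut rank of polyhedra. *Mathematics of Operations Research* **26** 19–30.

[2] Dash, S. 2002. Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. IBM Research Report RC22575.

[3] Dash, S. 2010. On the complexity of cutting-plane proofs using split cuts. *Operations Research Letters* **38** 109–114.

[4] de Oliveira Oliveira, M., P. Pudlák. 2017. Representations of monotone Boolean functions by linear programs. *32nd Computational Complexity Conference*.

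[5] Garg, A., M. Göös, P. Kamath, D. Sokolov. 2020. Monotone circuit lower bounds from resolution. *Theory of Computing* **16**(13) 1–30.

[6] Goemans, M. X., L. Tunçel. 2001. When does the positive semidefiniteness constraint help in lifting procedures? *Mathematics of Operations Research* **26** 796–815.

[7] Grigoriev, D., E. A. Hirsch, D. V. Pasechnik. 2002. Complexity of semialgebraic proofs. *Moscow Mathematical Journal* **2** 647–679.

[8] Haken, A., S. A. Cook. 1999. An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences* **58** 326–335.

[9] Hirsch, E. A., D. Sluch. 2026. Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent. arXiv:2612.38111.

[10] Lovász, L., A. Schrijver. 1991. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization* **1** 166–190.

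[11] Lovett, S., R. Meka, I. Mertz, T. Pitassi, J. Zhang. 2022. Lifting with sunflowers. *13th Innovations in Theoretical Computer Science Conference*.

[12] McDiarmid, C. 1989. On the method of bounded differences. *Surveys in Combinatorics*, Cambridge University Press, 148–188.

[13] Mermin, N. D. 1990. Simple unified form for the major no-hidden-variables theorems. *Physical Review Letters* **65** 3373–3376.

[14] Pajor, A. 1985. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris.

[15] Peres, A. 1990. Incompatible results of quantum measurements. *Physics Letters A* **151** 107–108.

[16] Pitassi, T., N. Segerlind. 2012. Exponential lower bounds and integrality gaps for tree-like Lovász-Schrijver procedures. *SIAM Journal on Computing* **41** 128–159.

[17] Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* **62** 981–998.

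[18] Pudlák, P. 1999. On the complexity of propositional calculus. *Sets and Proofs*, Cambridge University Press, 197–218.

[19] Raz, R., P. McKenzie. 1999. Separation of the monotone NC hierarchy. *Combinatorica* **19** 403–435.

[20] Sherali, H. D., W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3** 411–430.

[21] Sheshadri, K. 2026. Exponential lower bounds for DAG-like Lovász-Schrijver proofs with squares. arXiv:2607.23471.
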